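\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\T}{\intercal}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\sect}[1]{Section~\ref{sec:#1}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\allowdisplaybreaks

\title{\bf A quartic bit-complexity lower bound\\ for exact meeting times on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
All expected meeting times of the lazy pair walk on a graph of size $N$ can be found with $O(N^{3}\log^{2}N)$ operations on real numbers. For integer edge weights these times are rational, and one might hope to compute the exact fractions at a similar cost. We show that this is impossible. For infinitely many $N$, there are unweighted graphs of maximum degree $7$ on which a constant fraction of the meeting times have reduced denominators with $\Omega(N^{2})$ bits, although all hitting times have $O(N)$ bits. Any algorithm that outputs all meeting times as fractions therefore needs $\Omega(N^{4})$ bit operations. With integer weights up to $N$, the bound becomes $\Omega(N^{4}\log N)$. The exponent $4$ is optimal for sparse graphs with polynomially bounded integer weights, where a randomized algorithm attains it up to logarithmic factors. When real operations have unit cost, we show that a single meeting time on a weighted graph needs $\Omega(N^{\omega})$ operations, where $\omega$ is the exponent of matrix multiplication. We end with consequences for critical benefit-to-cost ratios and identity-by-state probabilities.
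\end{abstract}

\section{Introduction}
Two walkers start at nodes $i$ and $j$ of a connected, undirected graph with $N$ nodes, edge set $E$, and weight matrix $W$. At every step a fair coin selects one of them, which moves according to $P_{ij}\coloneqq W_{ij}/w_{i}$, where $w_{i}\coloneqq\sum_{k}W_{ik}$. The expected number of steps until they occupy the same node, $\tau_{ij}$, governs evolution on the graph under weak selection \citep{allen2017}. It is determined by
\begin{align}
\tau-\tfrac{1}{2}P\tau-\tfrac{1}{2}\tau P^{\T} &= \one\one^{\T}+D , \qquad \tau_{ii}=0\quad (i=1,\dots ,N), \label{eq:meeting}
\end{align}
in which $D=\diag(d_{1},\dots ,d_{N})$ is also unknown. Replacing $\one\one^{\T}$ by a symmetric source $F$ gives the Poisson equation of the pair walk.

\citet{mcavoy2026} reduces \eq{meeting} to a system of size $N+1$ for the diagonal correction $D$; a similar correction is used for SimRank \citep{maehara2014}. His algorithm takes $O(N^{3}\log^{2}N)$ operations, stores $\Theta(N^{2})$ numbers, and handles each further source in $O(N^{3})$ operations. In this sense, two walkers are hardly more expensive than one. These bounds count operations on real numbers. We ask how far they can be improved, and in particular whether they carry over to the exact rational values.

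On a graph of bounded degree, Cramer's rule bounds the length of a hitting time by $O(N)$ bits and that of a meeting time by $O(N^{2})$ bits. The second bound need not be attained, since numerator and denominator can cancel almost entirely. On vertex-transitive graphs, for instance, meeting times equal hitting times \citep[Chapter~14]{aldous2002}. \citet{skomra2021} gives optimal bit-size bounds for general Markov chains, but his examples choose the transitions state by state. Here the $N^{2}$ states of the pair walk are controlled by a graph with only $O(N)$ edges. Denominators in a related system on a product of two paths are studied in the theory of sandpile groups \citep{florescu2015,allones2026}. We know of no earlier lower bound on the length of meeting times beyond what follows from hitting times.

We show that the bound of $O(N^{2})$ bits is attained, by $\Omega(N^{2})$ meeting times at once, on unweighted graphs of maximum degree $7$ (Theorem~\ref{thm:bits}). The resulting lower bound of $\Omega(N^{4})$ bit operations needs no complexity assumption, and it is sharp up to logarithmic factors for sparse graphs (Theorem~\ref{thm:upper}). In the unit-cost model, we show that the exponent cannot go below $\omega$ even for one meeting time, and that the exponent per additional source is exactly $\omega$ (Theorem~\ref{thm:arith}).

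The idea is to hide two integers with $\Theta(N)$ bits each in the wiring of the graph, so that certain combinations of meeting times depend on the wiring only through these integers. We prove that the dependence has degree $\Omega(N)$ and that typical values involve little cancellation. The graphs are voltage graphs \citep{gross1987} built from quaternions of prime norm, which \citet{lps1988} used to construct expanders. We give the construction in \sect{construction}, the other complexity bounds in \sect{complexity}, and the applications in \sect{evol}.

\section{Construction}\label{sec:construction}

\subsection{Diagonal correction on orbits}\label{sec:orbits}
Suppose that a group acts on the graph by automorphisms. We call its orbits \emph{fibers} and write $I_{v}$ for the coordinate projection onto fiber $v$. As \citet{mcavoy2026} observes, $d$ is constant on each fiber. Let $\Delta\coloneqq\diag(w_{1},\dots ,w_{N})$, $K\coloneqq\one\one^{\T}\Delta$, and $H\coloneqq\tau\Delta$. Since $P^{\T}\Delta =\Delta P$, multiplying \eq{meeting} on the right by $2\Delta$ gives
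\begin{align}
2H-PH-HP &= 2K-\sum_{v}e_{v}I_{v} , \qquad \tr(I_{v}H)=0\quad\text{for every } v. \label{eq:system}
\end{align}
The diagonal entries of \eq{meeting} show that, for any node $i$ in fiber $v$,
\begin{align}
e_{v} &= -2w_{i}d_{i} = 2\sum_{j}W_{ij}(1+\tau_{ij}) . \label{eq:edge_sum}
\end{align}

We regard \eq{system} as a square linear system in an arbitrary complex matrix $H$ and a vector $e$. This system is nonsingular. Indeed, $P$ and the $I_{v}$ are self-adjoint for the inner product weighted by $w$. For the associated Hilbert-Schmidt inner product, the map $H\mapsto 2H-PH-HP$ is positive semidefinite, with kernel spanned by $K$. In a solution of the homogeneous system, $H$ is orthogonal to every $I_{v}$, so pairing the equation with $H$ shows that $H$ is a multiple of $K$. Since $\tr K>0$, we get $H=0$, and then $e=0$.

\eq{system} constrains only the trace of $H$ on each fiber. It is therefore preserved when $P$ and $H$ are conjugated by any invertible matrix that commutes with $K$ and with every $I_{v}$.

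\subsection{Quaternion links}\label{sec:links}
Let $Q\coloneqq\{\pm 1,\pm\qi ,\pm\qj ,\pm\qk\}$ be the quaternion group. A \emph{link} is one of the eight quaternions $q=\pm 1\pm\qi\pm\qj$. It has norm $q\bar{q}=3$, and its three signed terms are elements of $Q$.

Fix an odd $m\geqslant 3$ and put $n\coloneqq m+2$, so that $m$ and $n$ are odd and coprime. The \emph{sites} are $a_{r}$ ($r\in\mathbb{Z}/m$), $b_{s}$ ($s\in\mathbb{Z}/n$), and $c$. Given links $q_{0},\dots ,q_{m-1}$ and $q_{0}',\dots ,q_{n-1}'$, let $G$ be the graph whose nodes are the triples $(v,g,g')$, with $v$ a site and $g,g'\in Q$, and whose edges are
\begin{align*}
(a_{r},g,g') &\sim (a_{r+1},gx,g') && \text{for each term } x \text{ of } q_{r}, \\
(b_{s},g,g') &\sim (b_{s+1},g,g'x) && \text{for each term } x \text{ of } q_{s}', \\
(a_{0},g,g') &\sim (c,g,g')\sim (b_{0},g,g') .
\end{align*}
Thus $G$ lies over two odd cycles joined by a bridge of length two. It is a simple graph with $N=64(2m+3)$ nodes. The degrees are $7$ over $a_{0}$ and $b_{0}$, $2$ over $c$, and $6$ elsewhere. Crossing a link and returning can multiply $g$ (or $g'$) by one of $\pm\qi$ and by one of $\pm\qj$. These generate $Q$, so $G$ is connected. The group $Q\times Q$ acts by left multiplication, with one fiber over each site.

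Let $h\coloneqq q_{0}\cdots q_{m-1}$ and $h'\coloneqq q_{0}'\cdots q_{n-1}'$, and let $t$ and $t'$ be their real parts. Then
\begin{align}
\text{every odd } t \text{ with } t^{2}<3^{m} \text{ and every odd } t' \text{ with } t'^{2}<3^{n} \text{ occur.} \label{eq:range}
\end{align}
To see this, we use a classical fact \citep[Section~2.6]{dsv2003}: a quaternion with integer coordinates whose norm is divisible by an odd prime $p$ is a product of two such quaternions, the right factor having norm $p$. Since $3^{m}-t^{2}\equiv 2\pmod 8$, Legendre's theorem writes it as a sum of three squares, exactly two of which are odd. Hence there is an integer quaternion $h\equiv 1+\qi+\qj\pmod 2$ with norm $3^{m}$ and real part $t$. Every integer quaternion of norm $3$ is an element of $Q$ times a link. Removing right factors one at a time therefore gives $h=uq_{0}\cdots q_{m-1}$ with $u\in Q$. Modulo $2$, every link equals $1+\qi+\qj$, whose square is $1$. It follows that $u=\pm 1$, and this sign can be absorbed into $q_{0}$. The same argument applies to $t'$.

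\subsection{Reduction to two parameters}\label{sec:gauge}
Write $\mathbb{C}^{Q}=V_{+}\oplus V_{-}$ for the splitting into even and odd functions under $g\mapsto -g$. Functions on a fiber form the space $\mathbb{C}^{Q}\otimes\mathbb{C}^{Q}$. Right translation on $V_{-}$ extends linearly to a representation $\rho$ of the quaternions. The ``forward'' block $(a_{r},a_{r+1})$ of $W$ acts only on the first tensor factor. On $V_{+}$ it is a symmetric matrix that does not depend on $q_{r}$, and on $V_{-}$ it is $\rho(q_{r})$. On $V_{-}$, the ``backward'' block $(a_{r+1},a_{r})$ is $\rho(\bar{q}_{r})$, which is three times the inverse of the forward block. The second cycle acts in the same way on the second factor.

Conjugate $P$ and $H$ by the block-diagonal matrix $\Gamma$ with $\Gamma_{c}=I$ and
\begin{align*}
\Gamma_{a_{r}} &= \left(I\oplus\rho(q_{0}\cdots q_{r-1})\right)\otimes I , & \Gamma_{b_{s}} &= I\otimes\left(I\oplus\rho(q_{0}'\cdots q_{s-1}')\right) ,
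\end{align*}
where $0\leqslant r<m$ and $0\leqslant s<n$. On $V_{-}$, all forward blocks of $\Gamma W\Gamma^{-1}$ are the identity, except that the last blocks of the two cycles are $\rho(h)$ and $\rho(h')$. The bridge is unchanged.

Since $h$ is not real, $\rho(h)$ is similar to $C\oplus C$, where $C$ is the companion matrix of $z^{2}-2tz+3^{m}$. We bring it to this form by a change of basis of $V_{-}$ in the first factor, the same at every site. We treat $\rho(h')$ likewise in the second factor. These conjugations fix $V_{+}\otimes V_{+}$ and preserve the other three summands of each fiber, so they commute with $K$.

Because $C^{-1}=3^{-m}(2tI-C)$, the coefficients of the transformed \eq{system} are affine functions of $t$ and $t'$, and they do not otherwise depend on the links. Let $R_{rs}$ be the trace, over $V_{-}\otimes V_{-}$, of the $(a_{r},b_{s})$ block of the transformed $H$. By \sect{orbits}, the determinant of the system is nonzero at every pair in \eq{range}. Thus $R_{rs}$ is the value at $(t,t')$ of a rational function $R_{rs}(t,t')$ with rational coefficients.

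The final change of basis does not affect this trace, so $R_{rs}$ can be computed from $\Gamma_{a_{r}}H_{a_{r}b_{s}}\Gamma_{b_{s}}^{-1}$. The projection onto $V_{-}\otimes V_{-}$ has entries in $\frac{1}{4}\mathbb{Z}$, and the inverse of a link is its conjugate divided by $3$. By symmetry, the meeting times between two fibers take at most $64$ values. Therefore,
\begin{align}
4\cdot 3^{n}R_{rs}\ \text{ is an integer combination of $64$ meeting times between } a_{r} \text{ and } b_{s}. \label{eq:combination}
\end{align}

\subsection{The contracted graph}\label{sec:limit}
To find the degree of $R_{rs}(t,t')$, we send both parameters to infinity. Let $y$ and $\epsilon$ be indeterminates, and substitute
\begin{align}
\lambda &= 1/\epsilon , & \mu &= y\lambda , & 2t &= \lambda^{m}+(3/\lambda)^{m} , & 2t' &= \mu^{n}+(3/\mu)^{n} . \label{eq:substitution}
\end{align}
We work with formal Laurent series in $\epsilon$ over $\mathbb{C}(y)$. Here and in \sect{poles}, $O(\epsilon^{k})$ refers to the order of such a series.

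The eigenvalues of $C$ are $\xi^{m}$ for $\xi\in\{\lambda ,3/\lambda\}$. Diagonalize $C$, and conjugate by the scalar $\xi^{-r}$ on each eigenvector at site $a_{r}$. On this eigenvector, all forward blocks of the first cycle become $\xi$, and all backward blocks become $3/\xi$. Do the same on the second cycle, with $\eta\in\{\mu ,3/\mu\}$. Then $V_{-}\otimes V_{-}$ splits into $16$ one-dimensional \emph{channels}, four for each pair $(\xi ,\eta)$. The part of $H$ within a channel is a matrix $X$ indexed by sites, and
\begin{align}
R_{rs} &= \sum_{\text{channels}}\xi^{r}\eta^{-s}X_{a_{r}b_{s}} . \label{eq:channels}
\end{align}

Let $\mathcal{U}$ be the sum of the spaces $V_{-}\otimes\mathbb{C}^{Q}$ over the sites $a_{r}$ and the spaces $\mathbb{C}^{Q}\otimes V_{-}$ over the sites $b_{s}$. Let $\mathcal{V}$ be the sum of the remaining summands. In the present basis, $P=\lambda S+P_{0}+O(\epsilon)$, where $S$ vanishes on $\mathcal{V}$ and acts on $\mathcal{U}$ as a direct sum of weighted cyclic shifts. Its eigenvalues on $\mathcal{U}$ are the numbers $\alpha$ and $y\beta$ with
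\begin{align}
\alpha^{m} &= 1/(7\cdot 6^{m-1}) , & \beta^{n} &= 1/(7\cdot 6^{n-1}) . \label{eq:eigenvalues}
\end{align}
None of these is zero. No two of them (equal or distinct) sum to zero, since $m$ and $n$ are odd and $y$ is an indeterminate. Hence $H\mapsto SH+HS$ is invertible on the blocks $\mathcal{U}\mathcal{U}$, $\mathcal{U}\mathcal{V}$, and $\mathcal{V}\mathcal{U}$.

Multiply the equations of \eq{system} in these three blocks by $\epsilon$. All coefficients are then polynomials in $\epsilon$. At $\epsilon =0$, the system says that these three blocks of $H$ vanish and that $(H_{\mathcal{V}\mathcal{V}},e)$ solves \eq{system} for the compression of $P_{0}$ to $\mathcal{V}$. This compression is the transition matrix of an actual weighted graph, $G^{0}$. It is obtained from $G$ by merging $(a_{r},g,g')$ with $(a_{r},-g,g')$ and $(b_{s},g,g')$ with $(b_{s},g,-g')$, and adding the weights. The restriction of $K$ to $\mathcal{V}$ is the corresponding operator for $G^{0}$.

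By \sect{orbits}, applied to $G^{0}$, the system at $\epsilon =0$ is nonsingular. Therefore,
\begin{align}
H &= O(1) , & e &= e^{0}+O(\epsilon) , \label{eq:limit}
\end{align}
where $e^{0}$ is given by \eq{edge_sum} on $G^{0}$.

We need two properties of $e^{0}$. The links are invariant under inversion once signs are ignored, so reflecting either cycle is an automorphism of $G^{0}$. Thus,
\begin{align}
e_{a_{r}}^{0} &= e_{a_{-r}}^{0} , & e_{b_{s}}^{0} &= e_{b_{-s}}^{0} . \label{eq:reflection}
\end{align}
Next, sum \eq{edge_sum} over the $64$ nodes of $G^{0}$ that lie over $c$. Each bridge edge contributes one positive term. Summing instead over the $32$ nodes over $a_{0}$ and the $32$ nodes over $b_{0}$ gives the same terms, together with positive terms from the cycles. It follows that
\begin{align}
e_{a_{0}}^{0}+e_{b_{0}}^{0} &> 2e_{c}^{0} . \label{eq:positive}
\end{align}

\subsection{Poles and degree}\label{sec:poles}
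Consider a channel with $\xi =\lambda$ and $\eta =3/\mu$, and let $L$ be the restriction of $P-I$ to it. Since $K$ vanishes on the channel, \eq{system} gives $LX+XL=\diag(e)$. Group the sites into blocks $A=\{a_{r}\}$, $c$, and $B=\{b_{s}\}$, and let $\delta_{0}$ be the coordinate vector of $a_{0}$ or $b_{0}$. Then
\begin{align*}
L_{AA} &= \lambda S_{A}+O(1) , & L_{BB} &= \lambda S_{B}+O(1) , & L_{cc} &= -1 , & L_{Ac} &= \tfrac{1}{7}\delta_{0} , & L_{cB} &= \tfrac{1}{2}\delta_{0}^{\T} .
\end{align*}
The blocks $L_{cA}$ and $L_{Bc}$ are constant, and $L_{AB}$ and $L_{BA}$ vanish. The nonzero entries of the two shifts are $(S_{A})_{r,r+1}=1/w_{a_{r}}$ and $(S_{B})_{s+1,s}=y/w_{b_{s+1}}$, where $w_{v}$ is the degree over $v$.

We first subtract the solution for a constant right-hand side. Block inversion shows that $L^{-1}=O(1)$ and
\begin{align*}
(L^{-1})_{AB} &= L_{AA}^{-1}L_{Ac}\,(L^{-1})_{cc}\,L_{cB}L_{BB}^{-1} .
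\end{align*}
Here $L_{AA}^{-1}=\epsilon S_{A}^{-1}+O(\epsilon^{2})$, and $S_{A}^{-1}\delta_{0}$ is supported at $a_{1}$. Similarly, $\delta_{0}^{\T}S_{B}^{-1}$ is supported at $b_{1}$. Hence $(L^{-1})_{a_{r}b_{s}}=O(\epsilon^{4})$ for $r,s\geqslant 2$. The matrix $Y\coloneqq X-\frac{1}{2}e_{c}L^{-1}$ is $O(1)$ and satisfies
\begin{align}
LY+YL &= \diag\left(e_{v}-e_{c}\right)_{v} . \label{eq:Y}
\end{align}
Put $f_{v}\coloneqq e_{v}^{0}-e_{c}^{0}$.

In every block of \eq{Y} other than $cc$, the coefficient of $\lambda$ is an invertible map applied to that block of $Y$. The $cc$ equation has zero right-hand side, and it expresses $Y_{cc}$ as a constant combination of entries of $Y_{Ac}$, $Y_{cA}$, $Y_{Bc}$, and $Y_{cB}$. It follows that all blocks of $Y$ are $O(\epsilon)$. The off-diagonal blocks have zero right-hand side, so they are $O(\epsilon^{2})$, and then so is $Y_{cc}$. Finally, the $AB$ equation involves only $Y_{AB}$, $Y_{Ac}$, and $Y_{cB}$, so $Y_{AB}=O(\epsilon^{3})$.

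Let $\epsilon Y_{A}$, $\epsilon Y_{B}$, $\epsilon^{2}U$, $\epsilon^{2}U'$, and $\epsilon^{3}Z$ be the terms of these orders in the blocks $AA$, $BB$, $Ac$, $cB$, and $AB$. The corresponding equations are
\begin{subequations}
\begin{align}
S_{A}Y_{A}+Y_{A}S_{A} &= \diag(f_{a_{r}})_{r} , & S_{B}Y_{B}+Y_{B}S_{B} &= \diag(f_{b_{s}})_{s} , \label{eq:leading_a} \\
S_{A}U &= -\tfrac{1}{7}Y_{A}\delta_{0} , & U'S_{B} &= -\tfrac{1}{2}\delta_{0}^{\T}Y_{B} , \label{eq:leading_b} \\
S_{A}Z+ZS_{B} &= -\tfrac{1}{7}\delta_{0}U'-\tfrac{1}{2}U\delta_{0}^{\T} . \label{eq:leading_c}
\end{align}
\end{subequations}
The first equation in \eqref{eq:leading_a} has the unique solution $Y_{A}=S_{A}^{-1}\diag(x)$, where $x_{r}+x_{r-1}=f_{a_{r}}$. As $m$ is odd,
\begin{align*}
2x_{0} &= \sum_{k=0}^{m-1}(-1)^{k}f_{a_{-k}} = f_{a_{0}} ,
\end{align*}
because the terms $k$ and $m-k$ cancel by \eq{reflection}. Thus $Y_{A}\delta_{0}=\frac{1}{2}f_{a_{0}}S_{A}^{-1}\delta_{0}$. In the same way, $Y_{B}$ is a diagonal matrix times $S_{B}^{-1}$, and $\delta_{0}^{\T}Y_{B}=\frac{1}{2}f_{b_{0}}\delta_{0}^{\T}S_{B}^{-1}$. Substituting into Eqs.~\eqref{eq:leading_b} and \eqref{eq:leading_c} gives
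\begin{align*}
S_{A}Z+ZS_{B} &= \tfrac{1}{28}\left(f_{a_{0}}S_{A}^{-2}\delta_{0}\delta_{0}^{\T}+f_{b_{0}}\delta_{0}\delta_{0}^{\T}S_{B}^{-2}\right) .
\end{align*}

Let $\Theta_{\alpha}$ and $\Theta_{\beta}'$ be the spectral projections of $S_{A}$ and $S_{B}/y$. They have no zero entries, because a weighted cyclic shift has simple eigenvalues and its left and right eigenvectors have no zero entries. Summing over the roots of \eq{eigenvalues}, we obtain
\begin{align}
Z_{rs}(y) &= \frac{1}{28}\sum_{\alpha ,\beta}\frac{f_{a_{0}}\alpha^{-2}+f_{b_{0}}(y\beta)^{-2}}{\alpha +y\beta}\,(\Theta_{\alpha})_{r0}\,(\Theta_{\beta}')_{0s} . \label{eq:Z}
\end{align}
The points $y=-\alpha /\beta$ are distinct, since $m$ and $n$ are coprime. At such a point, the numerator in \eq{Z} equals $(f_{a_{0}}+f_{b_{0}})\alpha^{-2}$, which is nonzero by \eq{positive}. Every $Z_{rs}$ therefore has a pole at a nonzero value of $y$.

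Now let $2\leqslant r<m$ and $2\leqslant s<n$. By \eq{limit}, the other twelve channels contribute $O(\epsilon^{4-r-s})$ to \eq{channels}. Hence,
\begin{align}
R_{rs} &= 4\,(y/3)^{s}Z_{rs}(y)\,\epsilon^{3-r-s}+O(\epsilon^{4-r-s}) . \label{eq:expansion}
\end{align}
Write $R_{rs}=\Phi (t,t')/\Psi (t,t')$ in lowest terms. Give $t$ weight $m$ and $t'$ weight $n$, and let $\Phi^{\ast}$ and $\Psi^{\ast}$ be the parts of highest weight. Under \eq{substitution}, the leading coefficient of $R_{rs}$ is $\Phi^{\ast}/\Psi^{\ast}$ evaluated at $(1/2,y^{n}/2)$. By \eq{expansion}, this function of $y$ has a nonzero pole, so $\Psi^{\ast}$ has at least two monomials. In two monomials of equal weight, the exponents of $t$ differ by a nonzero multiple of $n$. We conclude that
\begin{align}
\deg_{t}\Psi &\geqslant n . \label{eq:degree}
\end{align}

\subsection{From degree to denominators}\label{sec:denominators}
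It remains to exclude cancellation when an integer is substituted for $t$. We average over $t$ one prime at a time, in the spirit of the sieve of \citet{ekedahl1991}.

\begin{lemma}\label{lem:height}
Fix $k$, and let $T\to\infty$. Let $\Phi ,\Psi\in\mathbb{Z}[t]$ be coprime over $\mathbb{Q}$, with $\nu\coloneqq\deg\Psi\geqslant 1$. Suppose that their degrees and the bit lengths of their coefficients are at most $(\log T)^{k}$. Then, for all but a fraction $O(\log\log T/\log T)$ of the odd integers $t\in (-T,T)$, we have $\Psi (t)\neq 0$, and the reduced denominator of $\Phi (t)/\Psi (t)$ is at least $T^{\nu /2}$. The implied constant depends only on $k$.
\end{lemma}

\begin{proof}
Dividing $\Psi$ by its content does not increase the denominator, so we may assume that $\Psi$ is primitive. Let $\varrho$ be the absolute value of the resultant of $\Phi$ and $\Psi$. It is a positive integer with $\log\varrho\leqslant (\log T)^{O(1)}$, and $\gcd (\Phi (t),\Psi (t))$ divides it. The denominator is therefore at least $|\Psi (t)|/\gcd (\Psi (t),\varrho)$. Choose $t$ uniformly at random.

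Let $\ell$ be a prime dividing $\varrho$, and extend the $\ell$-adic valuation $\ord$ to a splitting field of $\Psi$. By Gauss's lemma, $\Psi$ is a unit times $\prod_{i=1}^{\nu}(\alpha_{i}t-\beta_{i})$, with $\min (\ord\alpha_{i},\ord\beta_{i})=0$. If $\ord (\alpha_{i}t-\beta_{i})>j-1$ for some integer $t$ and some integer $j\geqslant 1$, then $\alpha_{i}$ is a unit. All such $t$ are then congruent modulo $\ell^{j}$, so this event has probability at most $2\ell^{-j}+O(1/T)$. Summing over $i\leqslant\nu$, over $j\leqslant\ord\varrho$, and over $\ell$ gives
\begin{align*}
\mathbb{E}\log\gcd (\Psi (t),\varrho) &\leqslant \nu\sum_{\ell\mid\varrho}\frac{2\log\ell}{\ell -1}+O\left(\frac{\nu\log\varrho}{T}\right) = O(\nu\log\log T) .
\end{align*}
The last step uses Mertens' estimate and the fact that $\varrho$ has at most $\log_{2}\varrho$ prime factors.

Next, $|\Psi (t)|\geqslant\prod_{i}|t-\theta_{i}|$, where the $\theta_{i}$ are the complex roots of $\Psi$. Discard the $O(\nu)$ values of $t$ within distance $1$ of a root. Over the remaining values, each $\max\{0,\log (T/|t-\theta_{i}|)\}$ has mean $O(1)$. The logarithm of the denominator is thus at least $\nu\log T$ minus a nonnegative quantity with mean $O(\nu\log\log T)$. Markov's inequality completes the proof.
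\end{proof}

Take $T=3^{m/2}$ and $m$ large. By Cramer's rule, the polynomials $\Phi$ and $\Psi$ of \sect{poles} have degree $m^{O(1)}$. The leading coefficient of $\Psi$ in $t$ and the resultant of $\Phi$ and $\Psi$ in $t$ are therefore nonzero polynomials in $t'$ of degree $m^{O(1)}$. \eq{range} offers exponentially many values of $t'$, so we can fix one that is not a root of these polynomials for any $(r,s)$. By \eq{degree}, each $R_{rs}$ with $r,s\geqslant 2$ is then a rational function of $t$ whose reduced denominator has degree at least $n$.

For this $t'$, clear denominators in the system of \sect{gauge}. Its entries become affine functions of $t$ with integer coefficients of size $T^{O(1)}$. Cramer's rule writes $R_{rs}$ as a ratio of integer polynomials whose degrees and coefficient lengths are $(\log T)^{O(1)}$. Removing their common factor preserves this property, by Mignotte's bound \citep[Section~6.6]{gathen2013}. Lemma~\ref{lem:height} thus applies to each pair $(r,s)$. By averaging, there is an odd $t\in (-T,T)$ for which at least half of the $(m-2)(n-2)$ numbers $R_{rs}$ have denominator at least $T^{n/2}=3^{mn/4}$.

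By \eq{range}, some choice of links realizes this pair $(t,t')$. By \eq{combination}, for each such $(r,s)$, some meeting time between the fibers over $a_{r}$ and $b_{s}$ has denominator at least
\begin{align}
\left(\frac{3^{mn/4}}{4\cdot 3^{n}}\right)^{1/64} &= 3^{\Omega (N^{2})} . \label{eq:final}
\end{align}

\subsection{Weighted graphs}\label{sec:weights}
Weights let us replace $3$ by a larger prime. Choose a prime $p\equiv 3\pmod 4$ with $N\leqslant p\leqslant 2N$, and let $\gamma\coloneqq\lceil\sqrt{p}\rceil$. A link is now any integer quaternion $q=\sum_{x\in\{1,\qi ,\qj ,\qk\}}q(x)x$ of norm $p$. It joins $g$ to $\pm gx$ with weight $\gamma\pm q(x)$. The bridge edges keep weight $1$. Each node has at most $17$ neighbors, and the weights lie between $1$ and $2\gamma$.

A link again acts on $V_{+}$ by a fixed symmetric matrix, and it acts on $V_{-}$ by $2\rho (q)$. For odd $t$, we have $p^{m}-t^{2}\equiv 2\pmod 4$, so Legendre's theorem and the factorization in \sect{links} give \eq{range} with $p$ in place of $3$. Sections~\ref{sec:gauge}--\ref{sec:denominators} then apply with three substitutions. The prime $3$ becomes $p$, the degrees $6$ and $7$ become $16\gamma$ and $16\gamma +1$, and the cycle blocks on $V_{-}$ carry an extra factor of $2$. None of these affects the nonvanishing of the poles in \eq{Z}. With $T=p^{m/2}$, the bound in \eq{final} becomes $p^{\Omega (N^{2})}$.

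\subsection{The complete lower bound}
Sections~\ref{sec:orbits}--\ref{sec:weights} prove the following result.

\begin{theorem}\label{thm:bits}
There is a constant $c_{0}>0$ such that, for every sufficiently large odd $m$ and $N=64(2m+3)$, the following graphs on $N$ nodes exist.
\begin{enumerate}
\item[(a)] A connected, simple, unweighted graph of maximum degree $7$ on which at least $c_{0}N^{2}$ meeting times have reduced denominator at least $2^{c_{0}N^{2}}$.
\item[(b)] A connected graph with weights in $\{1,\dots ,N\}$ and at most $17$ neighbors per node on which at least $c_{0}N^{2}$ meeting times have reduced denominator at least $N^{c_{0}N^{2}}$.
\end{enumerate}
Any algorithm that outputs all meeting times as fractions of binary integers therefore needs $\Omega (N^{4})$ bit operations in case (a) and $\Omega (N^{4}\log N)$ in case (b).
\end{theorem}

Since $\tau_{ij}\geqslant 1$ for $i\neq j$, the numerators are at least as long as the denominators. Writing the meeting times over a common denominator does not avoid the bound.

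\section{Complexity}\label{sec:complexity}

\subsection{Matching upper bounds}\label{sec:upper}
Suppose that the weights are integers bounded by a polynomial in $N$, and let $w_{\max}\coloneqq\max_{i}w_{i}$. Multiplying the $(i,j)$ entry of \eq{meeting} by $2w_{i}w_{j}$, for $i\neq j$, gives an integer system $\mathcal{A}\tau =\mathbf{r}_{0}$. Here $\mathcal{A}$ is the principal submatrix of $(\Delta -W)\otimes\Delta +\Delta\otimes (\Delta -W)$ indexed by the off-diagonal pairs. It is symmetric and diagonally dominant, with $O(N|E|)$ nonzero entries. Every pair is within $N$ steps of the diagonal, so the Cauchy-Schwarz inequality gives $\mathcal{A}\succeq N^{-3}I$. Hadamard's inequality gives $\det\mathcal{A}\leqslant (2w_{\max}^{2})^{N^{2}}$. Both bounds on denominators in Theorem~\ref{thm:bits} are therefore optimal up to the constant $c_{0}$.

For the running time, we combine standard tools; $\widetilde{O}$ hides powers of $\log N$. \citet[Section~8]{kelner2013} solve a symmetric, diagonally dominant system with polynomially bounded integer data to inverse-polynomial accuracy, with high probability. Their algorithm uses a nearly linear number of operations on words of logarithmic length. Following \citet{dixon1982} and \citet{wan2006}, we apply it repeatedly. At step $k$, find an integer vector $\mathbf{x}_{k}$ with $\|\mathbf{x}_{k}-\mathcal{A}^{-1}\mathbf{r}_{k}\|_{\infty}\leqslant 1$, and set $\mathbf{r}_{k+1}\coloneqq 2(\mathbf{r}_{k}-\mathcal{A}\mathbf{x}_{k})$. The residuals are integers of absolute value at most $8w_{\max}^{2}$, and
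\begin{align*}
\tau &= \sum_{k<J}2^{-k}\mathbf{x}_{k}+2^{-J}\mathcal{A}^{-1}\mathbf{r}_{J} .
\end{align*}
After $J=O(N^{2}\log N)$ steps, each entry is known to within less than $\frac{1}{2}(\det\mathcal{A})^{-2}$. Fast continued fractions then recover it in $\widetilde{O}(N^{2})$ bit operations \citep{gathen2013}. The total cost is $\widetilde{O}(N^{3}|E|)$.

For dense graphs, replace the Laplacian $\Delta -W$ by a spectral sparsifier with $O(N\log N)$ edges and relative error $1/10$ \citep{spielman2011}, keeping $\Delta$ unchanged. This gives a diagonally dominant matrix $\mathcal{A}'$ with $\widetilde{O}(N^{2})$ nonzero entries and $0.9\mathcal{A}\preceq\mathcal{A}'\preceq 1.1\mathcal{A}$. Each $\mathbf{x}_{k}$ can then be found by $O(\log N)$ Richardson iterations preconditioned by $\mathcal{A}'$. An iteration needs one approximate solve with $\mathcal{A}'$ and one product with $\mathcal{A}$. The latter consists of two products of $N\times N$ matrices with $O(\log N)$-bit entries.

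\begin{theorem}\label{thm:upper}
For polynomially bounded integer weights, a randomized algorithm computes all meeting times as reduced fractions, with high probability, in $\min\{\widetilde{O}(N^{3}|E|),N^{2+\omega +o(1)}\}$ bit operations on a random-access machine. In particular, the worst-case bit complexity on graphs with $\widetilde{O}(N)$ edges is $N^{4}$, up to logarithmic factors.
\end{theorem}

\subsection{Unit-cost operations}\label{sec:arith}
We now return to operations on real numbers. We allow any smooth operation with $k$ inputs, at cost $k^{2}$. An algorithm has cost $s$ if, near each point of a dense set of inputs, it executes a fixed sequence of such operations with total cost at most $s$. This covers arithmetic, branching on signs, square roots, and the extraction of simple roots of polynomials, so it includes algorithms based on eigendecomposition. The inputs are the positive weights $W_{ij}$ with $i<j$.

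The argument uses the method of \citet{strassen1973} and \citet{baur1983}. Perturb the input by $xX+yY+zZ$ and compute modulo $x^{2}$, $y^{2}$, and $z^{2}$. For each operation, form the $k^{2}$ products $\ell_{i}(X)\ell_{j}(Y)$, where $\ell_{1},\dots ,\ell_{k}$ are the differentials of its inputs. By the chain rule, the $xy$ coefficient of every computed value is a linear combination of these products, of which there are at most $s$ in all. The same holds for $xz$ and $yz$. Every $xyz$ coefficient is a sum of terms, each being one of these $3s$ products times a linear form in the remaining direction. The third derivative of the output thus has tensor rank at most $3s$ on a dense set. By continuity, it has border rank at most $3s$ wherever the output is smooth. On the other hand, the product of $n\times n$ matrices, or equivalently the form $\tr (XYZ)$, has border rank at least $n^{\omega}$ \citep{bini1980}.

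We find this form near the complete graph. Set aside nodes $1,\dots ,4$, and choose three disjoint groups of $n+1$ other nodes, with $n=\lfloor (N-4)/3\rfloor -1$. Identify $\mathbb{R}^{n}$ isometrically with the vectors of sum zero on each group. Let $\Xi$ be the symmetric matrix with blocks $xX$, $yY$, and $zZ$ from the first group to the second, the second to the third, and the third to the first. Its rows sum to zero, $\Xi$ and $\Xi^{2}$ have zero diagonal, and $\tr\Xi^{3}=6xyz\tr (XYZ)$. Take
\begin{align}
W=P &= \frac{\one\one^{\T}-I+N\Xi}{N-1} , \qquad\text{so that}\qquad I-P=\frac{N}{N-1}\left(I-\frac{\one\one^{\T}}{N}-\Xi\right) . \label{eq:perturbation}
\end{align}
The matrix $\tau'\coloneqq (N-1)\left(\one\one^{\T}-(I-\Xi)^{-1}\right)$ satisfies the off-diagonal entries of \eq{meeting}, but $\tau_{ii}'=-(N-1)(\Xi^{3})_{ii}$. Hence $\tau -\tau'$ is the expected value of $(N-1)(\Xi^{3})_{ii}$ at the node $i$ where the walkers meet. This quantity is already a multiple of $xyz$, so the expectation may be taken on the unperturbed complete graph. Walkers started at $1$ and $2$ meet at each other node with the same probability $\kappa >0$. Therefore,
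\begin{align}
\tau_{12} &= (N-1)\left(1+6\kappa\,xyz\tr (XYZ)\right) , \label{eq:trace}
\end{align}
and $3s\geqslant n^{\omega}$.

For an additional source, allow a setup of any cost whose results are smooth functions of $W$ near the given input. Perturb $W$ by the part $\Xi_{1}$ of $\Xi$ containing $x$, as in \eq{perturbation}, and perturb $F$ by the part $\Xi_{2}$ containing $y$. The results of the setup have no $y$ or $xy$ coefficients. The mixed second derivative of the solution therefore has border rank at most the cost $s$ of the remaining work. By \eq{perturbation}, the solution with zero diagonal changes with $F$ by $\frac{N-1}{N}\left(\Xi_{2}+\frac{1}{2}\Xi_{1}\Xi_{2}+\frac{1}{2}\Xi_{2}\Xi_{1}\right)$. One block of this matrix is a nonzero multiple of $XY$, so $s\geqslant n^{\omega}$. Conversely, once the correction system has been inverted, the per-source steps of \citet{mcavoy2026} consist of a constant number of matrix products and $O(N^{2})$ other operations.

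\begin{theorem}\label{thm:arith}
In this model, computing a single meeting time on a weighted graph costs $\Omega (N^{\omega})$. After any locally smooth setup depending only on the graph, solving the Poisson equation for a new source costs $\Omega (N^{\omega})$, and there is a setup after which $N^{\omega +o(1)}$ suffices.
\end{theorem}

\section{Applications to evolutionary dynamics}\label{sec:evol}

\subsection{Fixation probabilities}
Under death-Birth updating and weak selection, whether producers of a social good are favored is decided by one number, the critical benefit-to-cost ratio $(b/c)^{\ast}$. One might hope to obtain it much faster than the whole matrix $\tau$.

When all $w_{i}=1$, the pp, ff, and pf goods of \citet{mcavoy2020} coincide, and $(b/c)^{\ast}=\bar{\tau}_{2}/(\bar{\tau}_{3}-\bar{\tau}_{1})$, where $\bar{\tau}_{k}\coloneqq\tr (P^{k}\tau)/N$ \citep{allen2017}. Summing the entries of \eq{meeting} gives $\sum_{i}d_{i}=-N^{2}$. Multiplying it by $P^{k}$ and taking traces gives $\bar{\tau}_{k}-\bar{\tau}_{k+1}=1+\sum_{i}d_{i}(P^{k})_{ii}/N$. For a graph without loops, we obtain
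\begin{align*}
\frac{N-2}{(b/c)^{\ast}} &= -2-\frac{1}{N}\sum_{i}d_{i}(P^{2})_{ii} .
\end{align*}

In \eq{perturbation}, replace $\Xi$ by $\Xi +\delta\Xi_{0}$, where $\delta >0$ is small and $\Xi_{0}$ is the symmetric matrix with the block $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ between $\{1,2\}$ and $\{3,4\}$. Modulo $x^{2}$, $y^{2}$, and $z^{2}$, we have $(P^{2})_{ii}=1/(N-1)$ for $i>4$, and there is an additional term $2\delta^{2}N^{2}/(N-1)^{2}$ for $i\leqslant 4$. Thus $1/(b/c)^{\ast}$ is a constant plus a fixed nonzero multiple of $\delta^{2}(d_{1}+\cdots +d_{4})$. At $\delta =0$, symmetry among the four nodes and \eq{meeting} give $d_{i}=-N\tau_{12}/(N-1)$ for $i\leqslant 4$. By \eq{trace}, the $xyz$ coefficient of $\delta^{-2}/(b/c)^{\ast}$ tends to a nonzero multiple of $\tr (XYZ)$ as $\delta\to 0$. A bound on border rank is preserved under scaling and limits, which proves the following.

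\begin{corollary}
In the model of \sect{arith}, computing $(b/c)^{\ast}$ on a weighted graph costs $\Omega (N^{\omega})$ for each of the pp, ff, and pf goods.
\end{corollary}

\subsection{Identity by state and mutation}
With mutation probability $u\in (0,1)$, let $\phi_{ij}$ be the probability of identity by state, as in \citet{mcavoy2026}. The matrix $\psi\coloneqq\one\one^{\T}-\phi$ has zero diagonal, and off the diagonal it satisfies $\psi_{ij}=u/2+\frac{1-u}{2}(P\psi +\psi P^{\T})_{ij}$. With $\sigma\coloneqq 1/(1-u)$ and $H\coloneqq\psi\Delta$, Eqs.~\eqref{eq:system} and \eqref{eq:edge_sum} become
\begin{align*}
2\sigma H-PH-HP &= u\sigma K-\sum_{v}e_{v}I_{v} , & e_{v} &= \sum_{j}W_{ij}(u\sigma +2\psi_{ij}) .
\end{align*}
The operator on the left is positive definite, so the system is again nonsingular. Each $e_{v}$ is again a sum of positive, symmetric edge terms, so \eq{positive} holds. In \sect{poles}, we take $L=P-\sigma I$. This changes $L_{cc}$ to $-\sigma$ and leaves Eqs.~\eqref{eq:leading_a}--\eqref{eq:leading_c} as they are. For fixed rational $u$, the estimates on coefficients in \sect{denominators} are also unchanged.

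\begin{corollary}
For each fixed rational $u\in (0,1)$, Theorem~\ref{thm:bits} holds with identity-by-state probabilities in place of meeting times. The graphs and the threshold on $m$ may depend on $u$.
\end{corollary}

\section{Discussion}
The long denominators come from the divisors $1-\frac{1}{2}\lambda_{i}-\frac{1}{2}\lambda_{j}$ of the Sylvester equation, where the $\lambda_{i}$ are the eigenvalues of $P$. Pairing the eigenvalues of one cycle with those of the other produces $mn$ such divisors. If $w_{i}d_{i}$ is constant, as on a vertex-transitive graph, then these divisors cancel from the solution. \eq{positive} prevents this cancellation, so it is the diagonal correction that makes meeting times longer than hitting times.

The proof of Theorem~\ref{thm:bits} chooses the two parameters by averaging and does not name a particular pair. Its conclusion concerns exact fractions. It does not limit floating-point approximation, for which the algorithm of \citet{mcavoy2026} is intended, and it does not show that the critical ratio itself has a long denominator.

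Three gaps remain. For dense graphs, the exponent of the bit complexity lies between $4$ and $2+\omega$, and the bound $\omega\leqslant 9/4$ of \citet{openai2026} puts the upper end at no more than $4.25$. For unweighted graphs of unbounded degree, we do not know whether denominators can have $\Omega (N^{2}\log N)$ bits. Finally, in the unit-cost model, we have determined the exponent per additional source but have only bounded the exponent for all meeting times from below.

\begin{thebibliography}{99}
\small

\bibitem[Aldous and Fill(2002)]{aldous2002}
D.~Aldous and J.~A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

\bibitem[Allen et~al.(2017)]{allen2017}
B.~Allen, G.~Lippner, Y.-T. Chen, B.~Fotouhi, N.~Momeni, S.-T. Yau, and M.~A. Nowak. Evolutionary dynamics on any population structure. \emph{Nature}, 544:227--230, 2017.

\bibitem[arXiv:2612.44176(2027)]{allones2026}
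The all-ones class in sandpile groups of wired rectangles at the prime two. Preprint, arXiv:2612.44176, 2027.

\bibitem[Baur and Strassen(1983)]{baur1983}
W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoretical Computer Science}, 22:317--330, 1983.

\bibitem[Bini(1980)]{bini1980}
D.~Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo}, 17:87--97, 1980.

\bibitem[Davidoff et~al.(2003)]{dsv2003}
G.~Davidoff, P.~Sarnak, and A.~Valette. \emph{Elementary Number Theory, Group Theory and Ramanujan Graphs}. Cambridge University Press, 2003.

\bibitem[Dixon(1982)]{dixon1982}
J.~D. Dixon. Exact solution of linear equations using $p$-adic expansions. \emph{Numerische Mathematik}, 40:137--141, 1982.

\bibitem[Ekedahl(1991)]{ekedahl1991}
T.~Ekedahl. An infinite version of the Chinese remainder theorem. \emph{Commentarii Mathematici Universitatis Sancti Pauli}, 40:53--59, 1991.

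\bibitem[Florescu et~al.(2015)]{florescu2015}
L.~Florescu, D.~Morar, D.~Perkinson, N.~Salter, and T.~Xu. Sandpiles and dominos. \emph{Electronic Journal of Combinatorics}, 22(1):P1.66, 2015.

\bibitem[von zur Gathen and Gerhard(2013)]{gathen2013}
J.~von zur Gathen and J.~Gerhard. \emph{Modern Computer Algebra}. Cambridge University Press, third edition, 2013.

\bibitem[Gross and Tucker(1987)]{gross1987}
J.~L. Gross and T.~W. Tucker. \emph{Topological Graph Theory}. Wiley, 1987.

\bibitem[Kelner et~al.(2013)]{kelner2013}
J.~A. Kelner, L.~Orecchia, A.~Sidford, and Z.~A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In \emph{STOC}, 2013. arXiv:1301.6628.

\bibitem[Lubotzky et~al.(1988)]{lps1988}
A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8:261--277, 1988.

\bibitem[Maehara et~al.(2014)]{maehara2014}
T.~Maehara, M.~Kusumoto, and K.~Kawarabayashi. Efficient SimRank computation via linearization. arXiv:1411.7228, 2014.

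\bibitem[McAvoy(2026)]{mcavoy2026}
A.~McAvoy. Meeting times on graphs in near-cubic time. arXiv:2604.18872, 2026.

\bibitem[McAvoy et~al.(2020)]{mcavoy2020}
A.~McAvoy, B.~Allen, and M.~A. Nowak. Social goods dilemmas in heterogeneous societies. \emph{Nature Human Behaviour}, 4:819--831, 2020.

\bibitem[OpenAI(2026)]{openai2026}
OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[Skomra(2021)]{skomra2021}
M.~Skomra. Optimal bounds for bit-sizes of stationary distributions in finite Markov chains. arXiv:2109.04976, 2021.

\bibitem[Spielman and Srivastava(2011)]{spielman2011}
D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM Journal on Computing}, 40:1913--1926, 2011.

\bibitem[Strassen(1973)]{strassen1973}
V.~Strassen. Vermeidung von Divisionen. \emph{Journal f\"{u}r die reine und angewandte Mathematik}, 264:184--202, 1973.

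\bibitem[Wan(2006)]{wan2006}
Z.~Wan. An algorithm to solve integer linear systems exactly using numerical methods. \emph{Journal of Symbolic Computation}, 41:621--632, 2006.

\end{thebibliography}

\end{document}
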